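# On the Convergence of Nesterov's Method under Random Reshuffling: The Critical Batch Size Is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Nesterov's accelerated gradient method, with its standard step-size and momentum, on smooth strongly-convex finite sums whose mini-batches are formed by reshuffling the data at every epoch. Let $Q$ be the condition number. When terms are sampled with replacement, a batch size of order $\sqrt Q$ guarantees accelerated convergence. We prove that under reshuffling the batch size needed to guarantee convergence is $\exp(\Theta(\sqrt Q\log Q))$, even when all terms share a minimizer. The deciding quantity is the number $T$ of mini-batches per epoch. Up to absolute constants, the method converges at the accelerated rate if the batch size $m$ exceeds $\sqrt Q$ and $T$ exceeds $\sqrt Q\log Q$, and it can diverge whenever $T$ lies between $\log m$ and $\sqrt Q\log Q$. The exponential requirement does not arise for quadratics, where a polynomial batch size suffices in every dimension.

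## 1. Introduction

Many learning tasks amount to minimizing a finite sum
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d.$$
A common solver is the method of Nesterov (1983) with mini-batch gradients (Sutskever et al., 2013). Starting from $x_{-1}=x_0$, this *accelerated stochastic gradient* (ASG) method iterates
$$y_{k+1}=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_{k+1}-\frac{\alpha}{m}\sum_{i\in B_{k+1}}\nabla f_i(y_{k+1}),\tag{1}$$
where $B_{k+1}$ is a mini-batch of size $m$. We assume that each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $Q=L/\mu>1$. Unless stated otherwise, we use the standard parameters
$$\alpha=\frac1L,\qquad \beta=\frac{\sqrt Q-1}{\sqrt Q+1}.\tag{2}$$
With exact gradients, they reduce the error by a factor $\epsilon$ in $O(\sqrt Q\log(1/\epsilon))$ iterations (Nesterov, 2004).

In practice, mini-batches come from *random reshuffling*. Each epoch draws an independent uniform permutation of the $n$ terms and cuts it into $T=n/m$ batches.

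Assran and Rabbat (2020) showed that (1)–(2) can diverge under a sampling rule motivated by this practice. Their example uses batches of size one, so the natural remedy is a larger batch. This paper determines when that remedy works.

### 1.1 Previous Work with Independent Mini-Batches

Classical momentum need not improve on stochastic gradient descent (SGD) when batches are small (Kidambi et al., 2018; Liu and Belkin, 2020). Accelerated rates are known under growth conditions on the noise (Vaswani et al., 2019; Gupta et al., 2024), and for a restarted mini-batch method under interpolation (Woodworth and Srebro, 2021).

For quadratics with a common minimizer, Bollapragada et al. (2022) show that polynomially large batches restore heavy-ball acceleration. Garg and Dereziński (2026) reduce the required size to $O(\sqrt Q)$, for both heavy-ball and Nesterov momentum. These analyses use gradients that are unbiased given the past, a property that reshuffling does not have.

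### 1.2 Previous Work with Reshuffled Mini-Batches

Without momentum, reshuffling behaves well at step-sizes of order $1/L$ (Nagaraj et al., 2019; Mishchenko et al., 2020). Liu (2026) proves smooth convex rates that are never worse than those of independent sampling. A key tool in the coupling argument of Nagaraj et al. is that gradient steps are nonexpansive. Nesterov's method lacks this property: Attia and Koren (2021) show that it can amplify perturbations exponentially on a fixed convex function. Their full-batch runs separate from one another, but each still minimizes the objective.

Accelerated shuffling methods have been designed that extrapolate only once per epoch (Tran et al., 2022). For momentum applied at every iteration, Qiu et al. (2024) give complexity bounds and last-iterate convergence results, and Shaw and Whalley (2025) study the asymptotic bias. We know of no earlier accelerated guarantee for (1)–(2) under reshuffling on this function class, and of no large-batch counterexample.

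### 1.3 Contributions

We first prove that reshuffled ASG converges at the accelerated rate when $m\gtrsim\sqrt Q$ and $T\gtrsim\sqrt Q\log Q$. Convergence is to a neighborhood of the minimizer in general, and is exact when the terms share a minimizer. No growth or bounded-variance condition is assumed.

Our main result shows that the condition on $T$ cannot be removed by taking large batches. For every $m$, and every $T$ with $\log(2m)\lesssim T\lesssim\sqrt Q\log Q$, there is a problem with a common minimizer on which the method diverges.

We also prove convergence for $T\lesssim\log(m/Q)$ and instability for $m\lesssim\sqrt Q$. Together these results classify, up to constants, all pairs $(m,T)$ with $T\gtrsim\log Q$. They give the following batch sizes above which convergence is guaranteed for every data set whose terms share a minimizer.

| Sampling | Terms | Critical batch size |
|---|---|---|
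| with replacement | smooth, strongly convex | $O(\sqrt Q)$ |
| reshuffling | strongly convex quadratics | $O(Q^2)$ |
| reshuffling | smooth, strongly convex | $\exp(\Theta(\sqrt Q\log Q))$ |

The first row follows from a standard argument and is included for comparison.

The counterexample draws on three earlier ideas. Gaining energy by a long low-curvature run followed by a high-curvature step is the mechanism of Assran and Rabbat (2020). Exponential amplification on a fixed convex function is due to Attia and Koren (2021). Using many coordinates so that an iterate can adapt to its sample is familiar from generalization lower bounds (Feldman, 2016; Amir et al., 2021). The new step is to make the iterate identify the terms that remain in the epoch, and to turn this into growth that repeats in every epoch on one fixed problem.

## 2. Preliminaries and Analysis Framework

Let $x^\star$ minimize $f$, and set $\tau=1/\sqrt Q$ and $\sigma^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$. The problem is *interpolating* if $\sigma=0$. A set used as a subscript on an indexed family denotes an average, as in $f_S=\frac1{|S|}\sum_{i\in S}f_i$. Logarithms are natural, and vector inequalities are coordinatewise. In proofs we take $x^\star=0$.

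For a given $Q$, call $(m,T)$ *stable* if $\mathbb E\|y_k-x^\star\|^2\to0$ on every interpolating problem, in every dimension and from every $x_0$. Call it *unstable* if $\sup_k\mathbb E\|y_k-x^\star\|=\infty$ for some interpolating problem and some $x_0$. The updates are Lipschitz, so stability can be checked at the ends of epochs.

Our upper bounds use a standard potential function (see Bansal and Gupta, 2019). Let $z_k=x_{k-1}+(x_k-x_{k-1})/\tau$. One step with gradient estimate $g$ maps $(x,z)$ to $(x^+,z^+)$, where
$$y=\frac{x+\tau z}{1+\tau},\qquad x^+=y-\frac gL,\qquad z^+=(1-\tau)z+\tau y-\frac{g}{\tau L}.\tag{3}$$

**Lemma 1.** *Let $F$ be $L$-smooth and $\mu$-strongly convex, with $\min F=F(0)=0$. Put $V(x,z)=F(x)+\frac\mu2\|z\|^2$, and let $\Phi(\varepsilon)=V(x^+,z^+)$ when $g=\nabla F(y)+\varepsilon$. Then*
$$\Phi(0)\le(1-\tau)V(x,z),\qquad F(y)\le 2V(x,z).$$
*Moreover, $\Phi$ is $(2/L)$-smooth and $\sqrt\Phi$ is $L^{-1/2}$-Lipschitz.*

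Our lower bounds use terms of the form
$$f_i(x)=\tfrac\mu2\|x\|^2+(L-\mu)F_i(x),\tag{4}$$
where $F_i\ge0$ is convex, $1$-smooth, and positively homogeneous of degree two. These terms are $L$-smooth, $\mu$-strongly convex, and minimized at $0$. We call $M_i=I-\nabla F_i$ an *admissible map*. It is positively homogeneous of degree one.

Set $\rho=1-\tau$, $\hat y_k=\rho^{-k}y_k$, and $\hat x_k=\rho^{-k}x_k/(1-\tau^2)$. Since $(1+\beta)(1-\tau^2)=2\rho$ and $\beta(1-\tau^2)=\rho^2$, the method becomes
$$\hat x_k=M_{B_k}(\hat y_k),\qquad \hat y_{k+1}=2\hat x_k-\hat x_{k-1},\qquad \hat y_1=(1+\tau)\hat x_0.\tag{5}$$
To obtain divergence, we must make (5) grow faster than $\rho^{-k}$. The next lemma lets us prescribe its steps. It is a homogeneous variant of smooth convex interpolation (Taylor et al., 2017).

**Lemma 2.** *Consider a finite list of pairs $(p,g)$ in $\mathbb R^d\times\mathbb R^d$, with $p\ge0$ and $\langle g,p\rangle\ge0$. Suppose that any two pairs satisfy*
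$$\langle g,p'\rangle\le\sqrt{\langle g,p\rangle\langle g',p'\rangle}.\tag{6}$$
*Then there is an admissible map $M$ such that $M(p+g-\nu)=p$ for every listed pair and every $\nu\ge0$ orthogonal to $p$.*

Both lemmas are proved in Appendix A.

## 3. The Long-Epoch Setting

**Theorem 1.** *Suppose that $m\ge32\sqrt Q$ and $T\ge12\sqrt Q\log(3Q)$. Then, for every multiple $k$ of $T$,*
$$\mathbb E\|y_{k+1}-x^\star\|^2\le 2e^{-k/(4\sqrt Q)}\|x_0-x^\star\|^2+\frac{40\sigma^2}{m\mu^2}.$$

The proof is in Appendix B. It measures progress on the average of the terms *not yet used* in the epoch, for which the next batch is unbiased. This average changes over time, but the changes cost at most a factor $QT$ per epoch. The steps themselves gain a factor $e^{-T/(2\sqrt Q)}$, which prevails once $T\gtrsim\sqrt Q\log Q$.

With replacement the average never changes, and the same proof gives acceleration from $m\ge32\sqrt Q$ alone. Under reshuffling, a batch size of this order is necessary however long the epoch is.

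**Theorem 2.** *If $m\le\sqrt Q/1600$ and $T\ge400m$, then $(m,T)$ is unstable, even for one-dimensional quadratics.*

The proof, in Appendix C, adapts the mechanism of Assran and Rabbat (2020) to mini-batches.

## 4. The Short-Epoch Setting

### 4.1 An Impossibility Result

We now show that the epoch length required by Theorem 1 has the right order.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$C_0\log(2m)\le T\le\tfrac1{16}\sqrt Q\log Q.$$
*Then there exist a dimension $d$, a point $x_0\ne x^\star$, and $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_{mT}$ on $\mathbb R^d$ with common minimizer $x^\star$, for which reshuffled ASG satisfies*
$$\lim_{k\to\infty}\mathbb E\|y_k-x^\star\|=\infty.$$
*Moreover, for every $K\ge1$,*
$$\mathbb P\Big(\|y_{KT+1}-x^\star\|\ge4^K\|x_0-x^\star\|\Big)\ge\Big(1-\min\{\tfrac12,e^{-m/32}\}\Big)^K.$$

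**Proof.** We prescribe a trajectory of (5) for each possible epoch. The trajectory records which terms have been used and amplifies that record. It then travels along a direction in which $F_i$ vanishes for every remaining term $i$.

Put $\ell=\lfloor T/20\rfloor$, $r=T-2\ell$, and $J=T-\ell$. For large $C_0$, the hypothesis forces $T$ and $Q$ to exceed any given absolute constant. In particular, it gives
$$T\ge40,\qquad (5/6)^{(\ell-1)/2}\le 1/n.\tag{7}$$
Let $\mathcal R$ be the family of subsets of $\{1,\dots,n\}$ of size $(2\ell+1)m$. This size is at most $n/8$. To an epoch $B=(B_1,\dots,B_T)$ we associate
$$R=B_1\cup B_{r+1}\cup\dots\cup B_T\in\mathcal R.$$
The coordinates of $\mathbb R^d$ are divided into *timers* and *layers*.

*Timers.* There is one timer coordinate for each $j=3,\dots,J+1$. Let
$$\omega_j=\frac{\pi}{j-1/2},\qquad \phi_j(t)=\frac{\cos^t(\omega_j)\sin(t\omega_j)}{\omega_j}.$$
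The number $\cos(\omega)e^{\mathrm i\omega}$ solves $\lambda^2=\cos^2(\omega)(2\lambda-1)$. Hence
$$2\phi_j(t-1)-\phi_j(t-2)=(1+\tan^2\omega_j)\phi_j(t).$$
The numbers $\cos^j\omega_j$ are positive and tend to one, so $\kappa_0=\inf_{j\ge3}\cos^j(\omega_j)/\pi$ is a positive absolute constant. Since $\sin(\omega_j/2)\ge\omega_j/\pi$, we have $\phi_j(t)\ge\kappa_0$ for $1\le t<j$, and $\phi_j(j)\le-\kappa_0$.

Let $q_t$ have $j$th timer coordinate $9\phi_j(t)/\kappa_0$ if $0\le t<j$, and $0$ if $t\ge j$. With $\Lambda=\operatorname{diag}(\tan\omega_j)$, for $t\ge2$ we get
$$2q_{t-1}-q_{t-2}-q_t=\Lambda^2q_t-\nu_t,\tag{8}$$
where $\nu_t\ge0$ is supported on the timers $j\in\{t-1,t\}$. Thus $\langle\nu_t,q_t\rangle=0$. Timer $s$ alone shows that
$$\langle\nu_s,q_t\rangle\ge81\qquad\text{for }3\le s\le J+1\text{ and }1\le t<s.\tag{9}$$

*Layers.* Each layer $j=1,\dots,J$ contains a basis vector $o_j$. Layers $2\le j\le r$ also contain basis vectors $e_{j,i}$ for $1\le i\le n$. Layers $r<j\le J$ also contain basis vectors $e_{j,S}$ for $S\in\mathcal R$. We abbreviate $e_S=e_{J,S}$.

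Given $B$, set $U_j=0$ for $j\le0$, $U_1=\sqrt2\,o_1$, and
$$U_j=\begin{cases}o_j+\dfrac1{2n}\displaystyle\sum_{i\in B_2\cup\dots\cup B_j}e_{j,i},&2\le j\le r,\\[3mm] o_j+\tfrac12(5/6)^{(J-j)/2}\,e_{j,R},&r<j\le J.\end{cases}$$

*The target trajectory.* Define
$$p_t=\begin{cases}q_t+2U_t+2U_{t-1}+U_{t-2},&0\le t\le J,\\ (t-J+1)e_R,&J<t\le T,\end{cases}$$
and let $u_t=2p_{t-1}-p_{t-2}$ for $t\ge2$. Here $p_0=0$, and $p_1$ does not depend on $B$. Put $A=3\|p_1\|$. Since $\phi_j(1)\le1$, we have $A=O(\sqrt T)$.

We split each step among the members of its batch. For $2\le t\le r$ and $i\in B_t$, let $U_t^i$ be $U_t$ with $\sum_{i'\in B_t}e_{t,i'}$ replaced by $me_{t,i}$. Let $p_t^i$ be $p_t$ with $U_t$ replaced by $U_t^i$. For $t>r$ the superscript $i$ changes nothing. In all cases,
$$\frac1m\sum_{i\in B_t}p_t^i=p_t.\tag{10}$$

**Lemma 3.** *There are admissible maps $M_1,\dots,M_n$ such that, for all epochs $B$ and all $S\in\mathcal R$:*

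1. *$M_i(u_t-\nu)=p_t^i$ whenever $2\le t\le T$, $i\in B_t$, and $\nu\ge0$ is orthogonal to $p_t^i$;*
2. *$M_i(e_S)=e_S$ if $i\in S$;*
3. *$M_i(8Ae_S)=p_1+Ae_S$ if $i\notin S$.*

The lemma is proved in Appendix D. We use these maps in (4), and take $x_0=e_S$ for an arbitrary $S\in\mathcal R$.

*One epoch.* Index iterations from the start of the epoch. Suppose that
$$\hat y_1=8aA\,e_S,\qquad \hat x_0=\kappa\hat y_1,\qquad\text{with }a>0,\ S\in\mathcal R,\ \kappa\in[\tfrac34,1].\tag{11}$$
This holds in the first epoch with $\kappa=1/(1+\tau)$.

Let $\theta=|B_1\cap S|/m$, and call the epoch *successful* if $\theta\le1/4$. The new permutation is independent of $S$, so $\mathbb E\theta\le1/8$ given the past. By Markov's inequality and the inequality of Hoeffding (1963) for sampling without replacement, the conditional probability of failure is at most $\min\{1/2,e^{-m/32}\}$.

Suppose the epoch is successful. Put $a'=(1-\theta)a$ and $\chi=\theta+(1-\theta)/8\le3/8$. Parts 2 and 3 of Lemma 3 give $\hat x_1=a'p_1+\chi\hat y_1$. Therefore
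$$\hat y_2=a'u_2-(\kappa-2\chi)\hat y_1.$$
The subtracted vector is nonnegative and orthogonal to every $p_2^i$. Part 1 and (10) then give $\hat x_2=a'p_2$. Likewise, $\hat y_3=a'u_3-\chi\hat y_1$ and $\hat x_3=a'p_3$. By induction, $\hat y_t=a'u_t$ and $\hat x_t=a'p_t$ for $4\le t\le T$. The epoch ends with
$$\hat x_T=a'(\ell+1)e_R,\qquad \hat y_{T+1}=a'(\ell+2)e_R.$$
This is again of the form (11), because $\ell\ge2$.

*Growth.* In the original variables, a successful epoch multiplies $\|y\|$ by at least
$$\frac{3(\ell+2)}{32A}\,\rho^T\ge c_1\sqrt T\,e^{-2T/\sqrt Q},\tag{12}$$
where $c_1>0$ is absolute. The logarithm of the right side is concave in $T$. For large $Q$, the right side is at least $4$ at both $T=64/c_1^2$ and $T=\frac1{16}\sqrt Q\log Q$. Hence it is at least $4$ throughout the stated range. This proves the probability bound.

Finally, at each time $2\le t\le T$ of a successful epoch, the coordinate of $\hat y_t$ along $o_{t-1}$ (if $t\le J+1$) or along $e_R$ (otherwise) is at least $a'$. So $\|y_t\|$ is at least a fixed multiple of its value at the start of that epoch. The first $K$ epochs all succeed with probability at least $2^{-K}$. Thus, throughout epoch $K$, $\mathbb E\|y_k\|$ is at least a fixed positive multiple of $2^K$. ∎

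### 4.2 Example

Take $Q$ large, $m=\lceil Q^{10}\rceil$, and $T=\lceil C_0\log(2m)\rceil$. On the problem of Theorem 3, ASG accelerates with exact gradients and with batches drawn with replacement. Reshuffled SGD with step-size $1/L$ also converges. Yet with probability at least $1-e^{-m/64}$, the error of reshuffled ASG at least quadruples in each of the first $\lfloor e^{m/64}\rfloor$ epochs.

The batch size does not help because the error is a bias. In the last part of the epoch, the iterate moves along $e_R$, where every remaining term has curvature $\mu$. At least seven eighths of all terms have curvature of order $L$ there, and they return when the next epoch begins. A larger batch makes the record of $R$ fainter, but $O(\log n)$ steps of amplification recover it.

Lowering the momentum enough to avoid divergence gives up acceleration when epochs are short.

**Corollary 3.1.** *Let $T\ge C_0\log(2m)$, $\alpha=1/L$, and $0\le\beta\le\frac{\sqrt Q-1}{\sqrt Q+1}$. If $(m,T)$ is stable with these parameters, then on the problem $f_i(x)=\frac\mu2x^2$,*
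$$|x_k|\ge\Big(\max\Big\{0,\,1-\frac{32T}{Q\log T}\Big\}\Big)^k|x_0|.$$

In the example, no such momentum improves on SGD by more than a logarithmic factor.

### 4.3 Convergent Parameters

Theorem 3 needs enough steps to amplify the record, and it needs non-quadratic terms. The next result shows that both needs are real.

**Theorem 4.** *Suppose the problem is interpolating, and either (a) $m\ge256\cdot25^T\,Q$, or (b) every $f_i$ is quadratic and $m\ge160Q^2$. Then, for every multiple $k$ of $T$,*
$$\mathbb E\|y_{k+1}-x^\star\|^2\le(Q+1)\,e^{-k/(2\sqrt Q)}\|x_0-x^\star\|^2.$$

Combining the four theorems gives the classification.

**Corollary 4.1.** *There are absolute constants $c,C>0$ such that the following hold for $Q\ge C$ and $T\ge C\log Q$.*

1. *If $m\ge C\sqrt Q$ and $T\notin[c\log m,\ C\sqrt Q\log Q]$, then $(m,T)$ is stable, with an accelerated rate.*
2. *If $m\le c\sqrt Q$ or $T\in[C\log(2m),\ c\sqrt Q\log Q]$, then $(m,T)$ is unstable.*

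**Corollary 4.2.** *Let $m^\star(Q)$ be the least $m_0$ such that $(m,T)$ is stable for all $m\ge m_0$ and all $T\ge1$. Then, as $Q\to\infty$,*
$$\log m^\star(Q)=\Theta(\sqrt Q\log Q).$$

Theorem 4 is proved in Appendix E, and the three corollaries in Appendix F.

## 5. Conclusions

Under reshuffling, Nesterov's method needs both large batches and long epochs. For a fixed data set these requirements compete. Acceleration is guaranteed in the window $\sqrt Q\lesssim m\lesssim n/(\sqrt Q\log Q)$, which opens only when $n\gtrsim Q\log Q$. Increasing the batch size past this window can cause divergence.

The results have several limits. The counterexample has dimension exponential in $n$. It diverges in expectation, and grows with high probability for $e^{\Omega(m)}$ epochs, but we do not prove almost-sure divergence. Its terms have Lipschitz gradients but need not be twice differentiable. It also uses $\alpha=1/L$ exactly. Smaller step-sizes, low dimensions, and a full classification for $T\lesssim\log Q$ remain open.

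# Supplementary Material

## A. Proofs of Lemmas 1 and 2

**Lemma 1.** A nonnegative $K$-smooth function $G$ satisfies $\|\nabla G\|^2\le2KG$, so $\sqrt G$ is $\sqrt{K/2}$-Lipschitz. By (3), each of the two terms of $\Phi$ is $(1/L)$-smooth. This proves the last two claims.

Convexity gives $F(x/(1+\tau))\le F(x)$. Hence
$$\sqrt{F(y)}\le\sqrt{F(x)}+\sqrt{L/2}\,\tau\|z\|\le\sqrt{2V(x,z)}.$$

For the contraction, let $g=\nabla F(y)$ and $w=(1-\tau)z+\tau y$, so that $\tau w=\tau y+(1-\tau)(y-x)$. We have
$$F(x^+)\le F(y)-\frac{\|g\|^2}{2L},\qquad \frac\mu2\|z^+\|^2=\frac\mu2\|w\|^2-\tau\langle g,w\rangle+\frac{\|g\|^2}{2L}.$$
Adding these and using convexity of the squared norm gives
$$\Phi(0)\le(1-\tau)\Big[F(y)+\langle g,x-y\rangle+\frac\mu2\|z\|^2\Big]+\tau\Big[F(y)-\langle g,y\rangle+\frac\mu2\|y\|^2\Big].$$
The first bracket is at most $V(x,z)$. The second is at most $F(0)=0$ by strong convexity. ∎

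**Lemma 2.** Index the pairs by $a$, and put $c_a=\sqrt{\langle g_a,p_a\rangle}$. For $p\ge0$ define
$$\psi(p)=\inf\{s\ge0:\ \langle g_a,p\rangle\le c_as\text{ for all }a\}.$$
Set $\psi(p)=+\infty$ if this set is empty or if $p\not\ge0$. The epigraph of $\psi$ is a polyhedral cone. Thus $h=\psi^2/2$ is closed, convex, and positively homogeneous of degree two.

Condition (6) gives $\psi(p_a)\le c_a$, and the $a$th constraint gives equality. For every $p$ in the domain of $h$,
$$h(p)\ge c_a\psi(p)-\tfrac12c_a^2\ge\langle g_a,p\rangle-\tfrac12c_a^2=h(p_a)+\langle g_a,p-p_a\rangle.$$
Also $\langle\nu,p-p_a\rangle\ge0$ for any $\nu\ge0$ orthogonal to $p_a$. Therefore $g_a-\nu\in\partial h(p_a)$, which means that $\operatorname{prox}_h(p_a+g_a-\nu)=p_a$.

The envelope $F(u)=\min_p\{h(p)+\frac12\|u-p\|^2\}$ is convex and $1$-smooth, with $I-\nabla F=\operatorname{prox}_h$ (Moreau, 1965). It inherits nonnegativity and homogeneity from $h$. So $M=\operatorname{prox}_h$ is admissible. ∎

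## B. Proof of Theorem 1

Let $\xi_i=\nabla f_i(0)$ and $D_i(x)=f_i(x)-f_i(0)-\langle\xi_i,x\rangle\ge0$. For a set $S$ of terms, define
$$V_S=D_S(x)+\tfrac\mu2\|z\|^2,\qquad W=\tfrac\mu2\big(\|x\|^2+\|z\|^2\big),\qquad \sigma_S^2=\frac1{|S|}\sum_{i\in S}\|\xi_i\|^2.$$
Then $W\le V_S\le QW$.

Condition on the past, and let $S$ be the set of terms not yet used in the epoch. The next batch is a uniform $m$-subset of $S$. Apply Lemma 1 with $F=D_S$. The error $\varepsilon=g-\nabla D_S(y)$ has mean $\xi_S$, and
$$\mathbb E\|\varepsilon-\xi_S\|^2\le\frac1{m|S|}\sum_{i\in S}\|\nabla D_i(y)+\xi_i\|^2\le\frac{4LD_S(y)+2\sigma_S^2}m\le\frac{8LV_S+2\sigma_S^2}{m}.$$
Smoothness gives $\mathbb E\Phi(\varepsilon)\le\Phi(\xi_S)+\mathbb E\|\varepsilon-\xi_S\|^2/L$. The Lipschitz bound and Young's inequality give
$$\Phi(\xi_S)\le(1+\tau/4)\Phi(0)+\frac{5\|\xi_S\|^2}{\tau L}.$$
Since $8/m\le\tau/4$, we obtain
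$$\mathbb E\,V_S(x^+,z^+)\le\Big(1-\frac\tau2\Big)V_S(x,z)+\frac{5\|\xi_S\|^2}{\tau L}+\frac{2\sigma_S^2}{mL}.\tag{13}$$
For sampling with replacement, (13) holds at every step with $S=\{1,\dots,n\}$ and $\xi_S=0$. This proves the first row of the table in Section 1.3.

Under reshuffling, let $S_j$ be the unused set when $j$ batches remain. It is a uniform subset of size $jm$, and $\sum_i\xi_i=0$. Hence $\mathbb E\|\xi_{S_j}\|^2\le\sigma^2/(jm)$ and $\mathbb E\sigma_{S_j}^2=\sigma^2$. Because $S_{j-1}\subset S_j$ and every $D_i$ is nonnegative,
$$(j-1)V_{S_{j-1}}\le jV_{S_j}\quad\text{at every point, for }j\ge2.$$

Let $a_j=j\,\mathbb EV_{S_j}$, evaluated when $j$ batches remain. Let $a_0=\mathbb EV_{S_1}$, evaluated after the last step. Multiplying (13) by $j$ yields
$$a_{j-1}\le\Big(1-\frac\tau2\Big)a_j+\frac{\sigma^2}{mL}\Big(\frac5\tau+2j\Big),\qquad j=1,\dots,T.$$
Since $\sum_{j\ge1}(1-\tau/2)^{j-1}(5/\tau+2j)=18Q$, it follows that
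$$\mathbb EW_{\rm end}\le QTe^{-\tau T/2}\,\mathbb EW_{\rm start}+\frac{18\sigma^2}{m\mu}.$$

With $s=\tau T\ge12\log(3Q)$, we have $QT=Q^{3/2}s\le3Q^{3/2}e^{s/8}\le e^{s/4}$. The contraction factor per epoch is therefore at most $e^{-s/4}\le1/27$. Iterating over epochs, and using $W_0=\mu\|x_0\|^2$ and $\|y\|^2\le2W/\mu$, completes the proof. ∎

## C. Proof of Theorem 2

Split each epoch into $w=\lfloor T/(400m)\rfloor$ windows, each of length between $400m$ and $800m$. In (4), let $F_i(x)=x^2/2$ for $w$ *special* terms, and $F_i=0$ for the others. Take $x_0=1$.

Call an epoch *good* if each window has a special term in its last $200m$ iterations. This has probability at least $w!\,(200m/T)^w\ge(4e)^{-w}$. During a run of good epochs, special terms appear one at a time, at least $200m$ iterations apart.

In (5), put $v_k=\hat y_k-\hat x_{k-1}$. This velocity changes only when a special term appears. At such a time $k$,
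$$\hat x_k=(1-1/m)\hat y_k,\qquad v_{k+1}=v_k-\hat y_k/m.$$
Suppose $|\hat y_k|\ge2m|v_k|$. Then $|v_{k+1}|\ge|\hat y_k|/(2m)$. At the next such time $k'$, we have $v_{k'}=v_{k+1}$ and
$$|\hat y_{k'}|=|\hat x_k+(k'-k)v_{k'}|\ge198m|v_{k'}|\ge99|\hat y_k|.$$
So the supposition holds again at $k'$. It holds at the first special time, because there $\hat y_k=(1+k\tau)\hat x_0$ and $v_k=\tau\hat x_0$.

Finally, $\rho^T\ge(1-800m\tau)^w\ge2^{-w}$. The sum of $\mathbb E|y_k|$ over epoch $K$ is therefore at least a fixed positive multiple of $(99/(8e))^{wK}$, which tends to infinity. ∎

## D. Proof of Lemma 3

Fix $i$. We apply Lemma 2 to the following finite list.

- **Regular pairs** $(p_t^i,\ u_t-p_t^i)$, for all $B$ and $2\le t\le T$ with $i\in B_t$. We call $t$ the time of the pair.
- **Flat pairs** $(e_S,\ 0)$, for $S\in\mathcal R$ with $i\in S$.
- **Launch pairs** $(p_1+Ae_S,\ 7Ae_S-p_1)$, for $S\in\mathcal R$ with $i\notin S$.

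All first components are nonnegative. It remains to check $\langle g,p\rangle\ge0$ and (6).

We use two facts about the layer vectors, with or without the superscript $i$. Their squared norms equal $2$ in layer $1$, and lie in $[1,5/4]$ in later layers. Any two of them in the same layer have inner product in $[1,2]$.

### D.1 The form of a regular pair

By (8), a regular pair at time $s$ can be written as
$$p=q_s+w,\qquad g=\Lambda^2q_s-\nu_s+\gamma,$$
where $w$ and $\gamma$ lie in the layers. For $s\le J$, direct subtraction gives
$$w=2U_s^i+2U_{s-1}+U_{s-2},\qquad \gamma=-2U_s^i+2U_{s-1}+U_{s-2}-U_{s-4}.$$
Hence
$$b:=\langle\gamma,w\rangle=-4\|U_s^i\|^2+4\|U_{s-1}\|^2+\|U_{s-2}\|^2.$$
We have $b\ge3$ for $s=2$, and $b\ge-5+4+1=0$ for $3\le s\le J$.

For $s>J$, $w$ is a multiple of $e_R$, and
$$\gamma=4o_J+2U_{J-1}-U_{J-3}\ \ (s=J+1),\qquad g=e_R-p_J\le0\ \ (s=J+2),\qquad g=0\ \ (s>J+2).$$
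In these cases $\gamma$ is orthogonal to every $e_S$, so $b=0$.

Thus every regular pair satisfies
$$\langle g,p\rangle=\|\Lambda q_s\|^2+b\ge0,\qquad \langle g,e_S\rangle\le0\quad\text{for all }S\in\mathcal R.\tag{14}$$

### D.2 Two regular pairs

Let $(p,g)$ have time $s$, and let $(p',g')$ have time $t$. They may come from different epochs, and primes refer to the second. By Cauchy–Schwarz, (6) follows from
$$\langle\gamma,w'\rangle\le\sqrt{bb'}+\langle\nu_s,q_t\rangle.\tag{15}$$

*Case $t<s$.* If $s\ge J+2$, then $g\le0$ and (6) is immediate. Otherwise $3\le s\le J+1$ and $t\le J$. Then $\|\gamma\|\le7\sqrt2$ and $\|w'\|\le5\sqrt2$, so $\langle\gamma,w'\rangle\le70$. Now (9) gives (15).

*Case $t\ge s>J$.* Here $\langle\gamma,w'\rangle=0$.

*Case $t>s$ and $s\le J$.* If $t=s+1\le J$, then
$$\langle\gamma,w'\rangle=-4\langle U_s^i,U_s'\rangle+2\langle U_{s-1},U_{s-1}'\rangle\le-4+4=0.$$
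Otherwise $w'$ is supported on layers numbered $s$ or higher, where $\gamma\le0$. Again $\langle\gamma,w'\rangle\le0$.

*Case $t=s\le J$.* Corresponding layer vectors of the two pairs have equal norms. For layer $s\le r$, this uses the fact that $i$ does not occur in an earlier batch of either epoch. Thus $b=b'$. If $d_j$ is the squared distance between the two vectors in layer $j$, then
$$b-\langle\gamma,w'\rangle=\tfrac12\big(-4d_s+4d_{s-1}+d_{s-2}\big).$$
We must show that this is nonnegative. If $s\le r$, the common term $me_{s,i}$ cancels and $d_s=d_{s-1}$. If $s>r$ and $R=R'$, then $d_s=0$.

If $s>r$ and $R\ne R'$, these sets differ in at least two elements. By (7),
$$d_r\ge\frac1{2n^2}\ge\frac12(5/6)^{\ell-1}=d_{r+1},$$
while $d_{j+1}=\frac65d_j$ for $j>r$. This settles $s=r+1$. The case $s=r+2$ follows from $4\cdot\frac65\le4+1$. Later times follow from $4\cdot\frac{36}{25}\le4\cdot\frac65+1$.

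### D.3 Flat and launch pairs

If $(p,g)$ is flat, then $g=0$ and (6) is trivial. If $(p',g')=(e_S,0)$ is flat, we need $\langle g,e_S\rangle\le0$. This is (14) for a regular pair. For a launch pair the inner product is zero, because its set omits $i$ while $S$ contains $i$.

A launch pair has $\langle g,p\rangle=7A^2-\|p_1\|^2=62\|p_1\|^2$. Since $\|\Lambda\|=\tan(2\pi/5)<4$ and $\|p_1\|\ge\sqrt8$,
$$\sqrt{\langle g,p\rangle}\ge\|\Lambda q_1\|+8.\tag{16}$$

Suppose $(p,g)$ is the launch pair for $S$, and $(p',g')$ is any other pair. Then $\langle p',e_S\rangle=0$. This is clear for flat pairs and other launch pairs. A regular pair involves $e_{R'}$ only at times $t\ge J$, when $i\in B_t'\subset R'$ and hence $R'\ne S$. Therefore $\langle g,p'\rangle=-\langle p_1,p'\rangle\le0$.

Finally, suppose $(p,g)$ is regular at time $s$, and $(p',g')$ is a launch pair. By (14), $\langle g,p'\rangle\le\langle g,p_1\rangle$, where $p_1=q_1+2U_1$.

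- If $s\ge J+2$, this is nonpositive.
- If $3\le s\le J+1$, then $\langle\gamma,2U_1\rangle\le28$, and (9) gives $\langle g,p_1\rangle\le\|\Lambda q_s\|\|\Lambda q_1\|$.
- If $s=2$, then $\langle g,p_1\rangle\le\|\Lambda q_2\|\|\Lambda q_1\|+8$, while $\sqrt{\langle g,p\rangle}\ge\max\{1,\|\Lambda q_2\|\}$.

In each case, (14) and (16) give (6). Lemma 2 now provides $M_i$. ∎

## E. Proof of Theorem 4

Normalize $f_i(0)=0$, and let $V$ be the potential of Lemma 1 for $F=f$. Condition on the state at the start of an epoch, and index steps from there. It suffices to prove
$$\sqrt{\mathbb EV_T}\le e^{-\tau T/4}\sqrt{V_0},\tag{17}$$
because $\|y\|^2\le2V/\mu$, and the initial potential is at most $\frac{L+\mu}2\|x_0\|^2$.

**(a)** Let bars denote the exact-gradient run from the same state, and put $\zeta_t=\nabla f_{B_t}(\bar y_t)-\nabla f(\bar y_t)$. The point $\bar y_t$ is deterministic, and $B_t$ is marginally uniform. Hence Lemma 1 gives
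$$\mathbb E\|\zeta_t\|^2\le2Lf(\bar y_t)/m\le4LV_0/m.$$
Let $\delta_t=(\mathbb E\|x_t-\bar x_t\|^2)^{1/2}$. Gradient steps are nonexpansive, so
$$\delta_t\le2\delta_{t-1}+\delta_{t-2}+2\sqrt{V_0/(Lm)},\qquad\delta_0=\delta_{-1}=0.$$
By induction, $\delta_t\le2\cdot3^t\sqrt{V_0/(Lm)}$. The Lipschitz property of $\sqrt f$ and the definition of $z_T$ give
$$\sqrt{\mathbb EV_T}\le e^{-\tau T/2}\sqrt{V_0}+\sqrt{L/2}\,(2\delta_T+\delta_{T-1})\le\Big(e^{-\tau T/2}+\frac{4\cdot3^T}{\sqrt m}\Big)\sqrt{V_0}.$$
By hypothesis, $4\cdot3^T/\sqrt m\le\frac\tau4(3/5)^T\le\frac\tau4e^{-\tau T/2}$. This proves (17).

**(b)** We first record a fact about sampling without replacement. Let $\Psi:\{1,\dots,n\}^b\to[-K,K]$, with $b\le2T$. Call an argument *centered* if summing over it gives zero for all values of the other arguments. If $\Psi$ has at least $2h$ centered arguments, then for uniformly random distinct indices,
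$$|\mathbb E\Psi(i_1,\dots,i_b)|\le K(4/m)^h.\tag{18}$$
To see this, suppose the last argument is centered. Averaging over it gives
$$-\frac1{n-b+1}\sum_{l<b}\Psi(i_1,\dots,i_{b-1},i_l).$$
Each summand has at least $2h-2$ centered arguments. Also $(b-1)/(n-b+1)\le2/(m-2)\le4/m$. So (18) follows by induction on $h$.

Now let $H_i$ be the Hessian of $f_i$, and let $H$ be their average. Then $\sqrt V$ is a Euclidean norm on states. One step is the linear map $G+Y_{B_t}$, where $G$ is the exact-gradient step and
$$Y_i(x,z)=-\Big(\frac{(H_i-H)y}{L},\ \frac{(H_i-H)y}{\tau L}\Big).$$
We have $\sum_iY_i=0$. In this norm, $\|G\|^2\le1-\tau$ by Lemma 1. Also $\|Y_i\|^2\le2Q$, because $V(Y_i(x,z))\le L\|y\|^2\le2QV(x,z)$.

Expand the product of the $T$ steps, applied to the starting state, and consider a term with $j$ factors of type $Y$. Write its squared norm as the inner product of two copies. In each copy, expand $Y_{B_t}$ as an average over the $m$ positions of batch $t$.

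For each of the $j$ batches, the two chosen positions agree with probability $1/m$, independently across batches. If they disagree in $h$ batches, the inner product is a function of the indices at $j+h$ distinct positions. It has $2h$ centered arguments and is bounded by $K=(1-\tau)^{T-j}(2Q)^jV_0$. By (18), the term has second moment at most $K(1/m+4/m)^j$.

Minkowski's inequality now gives
$$\sqrt{\mathbb EV_T}\le\Big(\sqrt{1-\tau}+\sqrt{10Q/m}\Big)^T\sqrt{V_0}\le(1-\tau/4)^T\sqrt{V_0},$$
which proves (17). ∎

## F. Proofs of Corollaries 3.1, 4.1 and 4.2

**Corollary 3.1.** Write $\beta=(1-\eta)/(1+\eta)$ with $\tau\le\eta\le1$. These are the standard parameters for condition number $\eta^{-2}$, and every $L\eta^2$-strongly convex function is $\mu$-strongly convex. By Theorem 3, stability requires $T>\frac18\eta^{-1}\log\eta^{-1}$. Considering $\eta^{-1}\ge\sqrt T$ and $\eta^{-1}<\sqrt T$ separately gives $\eta\ge\log T/(16T)$.

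On $\frac\mu2x^2$, the characteristic roots $\lambda_1\ge\lambda_2\ge0$ are real because $\eta\ge\tau$. They satisfy $(1-\lambda_1)(1-\lambda_2)=1/Q$ and $\lambda_2\le\sqrt\beta\le1-\eta/2$. Thus $\lambda_1\ge1-2/(Q\eta)$. For $x_0>0$ we have $x_{k+1}-\lambda_1x_k=\lambda_2^{k+1}(1-\lambda_1)x_0\ge0$, so $x_k\ge\lambda_1^kx_0$. The case $x_0<0$ is symmetric. ∎

**Corollary 4.1.** In part 1, large $T$ is covered by Theorem 1. If instead $\log Q\le T<c\log m$, then $m>e^{T/c}\ge256\cdot25^TQ$ for small $c$, and Theorem 4(a) applies.

In part 2, the stated interval is covered by Theorem 3. Suppose $m\le\sqrt Q/1600$. If $T\ge400m$, apply Theorem 2. Otherwise, for large $C$,
$$C_0\log(2m)\le C\log Q\le T\le\sqrt Q/4\le\tfrac1{16}\sqrt Q\log Q,$$
and Theorem 3 applies. ∎

**Corollary 4.2.** Let $T_1=12\sqrt Q\log(3Q)$ and $m\ge256\cdot25^{T_1}Q$. Theorem 1 covers $T\ge T_1$, and Theorem 4(a) covers $T<T_1$. This gives the upper bound.

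For the lower bound, apply Theorem 3 with $T=\lfloor\frac1{16}\sqrt Q\log Q\rfloor$ and $m=\lfloor\frac12e^{T/C_0}\rfloor$. ∎
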